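# Invisible Score Errors Are Worth a Factor $d^2$: A Computational Perspective on Gauge Freedom in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score error of a diffusion model splits into a gradient part, which controls the sampling error, and a solenoidal part, which the marginals do not see. We ask whether making only the gradient part small is computationally easier than approximating the score, and prove three results. First, the solenoidal part can be removed in polynomial time. From black-box access to a bounded field on $\mathbb R^d$ with squared gradient error $\mathcal E$, we compute a score whose full squared error is $\tilde O(d^2)\,\mathcal E$, up to initialization error and an arbitrary tolerance. No data, smoothness or isoperimetry is needed. Second, the factor $d^2$ is optimal up to logarithms. Third, solenoidal error can be necessary. If one-way functions exist, there are distributions for which a polynomial-size model has vanishing gradient error, but every such model has squared solenoidal error at least $d^{0.99}$. On these distributions, score matching and gradient-error minimization select incompatible models.

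## 1 Introduction

A score-based diffusion model [5] learns a vector field $s$ that approximates the scores of the noised data distribution. Denoising score matching (DSM) [6] minimizes the time-integrated squared error $\mathcal E_{\rm full}(s)$, and the standard convergence theory assumes that this error is small [7, 8]. Khelifa, Turner and Venkataramanan [1] showed that less is needed. Let $\mathcal E_{\rm obs}(s)$ be the energy of the gradient, or *observable*, component of the error. Then the target $p_1$ and the generated law $\hat p_1$ satisfy

$$
\mathrm{KL}(p_1\|\hat p_1)\le \tfrac12\,\mathcal E_{\rm obs}(s)\le\tfrac12\,\mathcal E_{\rm full}(s). \tag{1}
$$

They propose turning $\mathcal E_{\rm obs}$ into a training objective, so that a network's capacity is spent where it affects the samples.

Whether this can help is a question about computation. The observable error vanishes on a large affine space of fields, and the true score is only one of its points. That space might contain simple fields even when the score is very hard to compute. Alternatively, each of its points might determine the score efficiently. This leads to our question:

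> *How much easier is it to make the observable error small than to approximate the score?*

The direct way to recover the score is a Helmholtz–Hodge projection. It requires solving a Poisson equation in dimension $d$, weighted by a density that is unknown and possibly multimodal. We show that using the field at all noise levels avoids this equation, at a price in accuracy that we determine.

**Contributions.**

- **Removal of the invisible error.** A polynomial-time algorithm turns any bounded field $s$ into a field with full error $\tilde O(d^2)\,\mathcal E_{\rm obs}(s)$ (Theorem 3.1). The size of the solenoidal error affects only the running time. The algorithm also evaluates the data density.
- **A matching lower bound.** An algorithm making $e^{K/8}$ queries loses a factor $\Omega(d^2/K^2)$, even if it also has training data (Theorem 3.2). The optimal factor for polynomial time is therefore $\tilde\Theta(d^2)$.
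- **A separation between the two objectives.** Assuming one-way functions, we construct distributions whose observable error can be made $o(1)$ by a polynomial-size model, while the full error of every such model diverges. Small observable error then *forces* solenoidal error at least $d^{1-\varepsilon}$ (Theorem 4.1).

**Related work.** Horvat and Pfister [3] and Vuong et al. [4] identified the freedom to add a solenoidal field to the score. In [3] it is also shown that the probability-flow ODE returns exact likelihoods when the gradient error is exactly zero. That argument uses the divergence of the field, which $\mathcal E_{\rm obs}$ does not control once it is positive. A bound close to (1) was obtained independently by Dupuis et al. [2]. Whether score networks should be conservative has been studied empirically [9, 10].

Chewi et al. [11] reduce density estimation to score estimation, assuming small *full* error. They and Song [12] prove cryptographic hardness of learning scores from samples. Montanari and Vu [13] study distributions that are easy to sample but conjecturally hard to denoise. They show that near-optimal efficient denoisers can sample badly, and that a drift which hard-codes a random sample can sample well. In Theorem 4.1 the good field is deterministic and tracks the whole curve of marginals, as certified by (1). Query lower bounds for sampling from accurate scores appear in [14].

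Several of our tools are borrowed. The importance weights are those of [15, 16], applied to a member of the known family of reverse SDEs with equal marginals [17]. We truncate them as in [18]. The lower bound uses a random Euclidean code near its decoding threshold [19]. The separation uses channel polarization [20, 21], and the idea behind next-bit pseudoentropy [22]: the difficulty of prediction depends on the order in which variables are revealed.

**Notation.** We write $\gamma_t$ for the density of $\mathcal N(0,tI)$ and $|\cdot|$ for the Euclidean norm. We set $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{Hel}^2\le\mathrm{KL}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Background

**Forward diffusion.** Let $X_0\sim\mu$ on $\mathbb R^d$ and $X_t=X_0+B_t$, where $B$ is a Brownian motion. Write $p_t=\mu*\gamma_t$ and $g_t=\nabla\log p_t$, and let $\|\cdot\|_t$ be the norm of $L^2(p_t;\mathbb R^d)$. We work on $[1,T]$ with $T\ge3$, so the early-stopping time is $1$. Variance-preserving schedules reduce to this case by rescaling space and time.

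A field $s=(s_t)$ generates $\hat p_1$ through the reverse SDE with drift $s$, started from $p_T$. The error of replacing $p_T$ by a Gaussian is

$$
\kappa:=\mathrm{KL}(p_T\|\gamma_T)\le \mathbb E|X_0|^2/(2T).
$$

**Observable and invisible errors.** Let $\Pi_t$ be the orthogonal projection of $L^2(p_t;\mathbb R^d)$ onto the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$. Define

$$
\mathcal E_{\rm full}(s)=\int_1^T\|s_t-g_t\|_t^2\,dt,\qquad 
\mathcal E_{\rm obs}(s)=\int_1^T\|\Pi_t(s_t-g_t)\|_t^2\,dt,
$$

and $\mathcal E_{\rm inv}=\mathcal E_{\rm full}-\mathcal E_{\rm obs}$. The likelihood-weighted DSM loss equals $\mathcal E_{\rm full}$ plus a constant.

**Exact fields.** Call $v_t\in L^2(p_t;\mathbb R^d)$ *exact* if $\nabla\cdot(p_tv_t)=\Delta p_t$ weakly, that is, if $v_t-g_t$ is solenoidal. By orthogonality [1, Proposition 4.1],

$$
\|\Pi_t(s_t-g_t)\|_t=\min_{v_t\text{ exact}}\|s_t-v_t\|_t. \tag{2}
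$$

**Assumptions.** We assume only that $\mu$ has a finite second moment and that $s$ is measurable with $|s|\le M$.

## 3 Removing the Invisible Component: Algorithm and Optimal Loss

The starting point is a known identity. If $v$ is exact, the reverse SDE with drift $\frac{1+\eta}2v$ and noise variance $\eta$ has marginals $p_t$ for every $\eta>0$. Read forward in time, this process has drift $-\frac{1+\eta}2v+\eta g$.

The unknown score enters only through the term $\eta g$. For $\eta\approx1/d$, dropping this term changes the path law by a bounded relative entropy, which importance sampling can correct. This gives access to the density. Resampling a small Gaussian perturbation of $x$ then gives the score.

**Algorithm 1.** The input is $(t,x)$ and the parameters are $\rho,m,n,N,N'$. Set

$$
\eta=\frac1{d\log T},\qquad\lambda=\frac{1+\eta}2,\qquad h=\min\Big\{t-1,\frac t{d+1}\Big\}.
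$$

Let $t-h=t_0<\dots<t_n=T$ be the uniform grid, with step $\tau$. One *trial* consists of three steps.

1. Draw $\sigma_1,\dots,\sigma_m$ uniformly from $[\rho,2\rho]$ and $\zeta_1,\dots,\zeta_m$ from $\gamma_1$. With $s_r:=0$ for $r<1$, put $\hat s_r(y)=\frac1m\sum_l s_{r-\sigma_l}(y+\sqrt{\sigma_l}\,\zeta_l)$.
2. Independently for $i=1,\dots,N$, draw $\xi_i\sim\gamma_1$, set $y_0=x+\sqrt h\,\xi_i$, and draw $y_{j+1}\sim\mathcal N(y_j-\lambda\tau\hat s_{t_j}(y_j),\eta\tau I)$. Record the weight
$$
W_i=\gamma_T(y_n)\prod_{j<n}\frac{\gamma_{\eta\tau}\big(y_j-y_{j+1}-\lambda\tau\hat s_{t_{j+1}}(y_{j+1})\big)}{\gamma_{\eta\tau}\big(y_{j+1}-y_j+\lambda\tau\hat s_{t_j}(y_j)\big)}. \tag{3}
$$
3. Choose an index $I$ with probability proportional to $W_I$, and return $\xi_I/\sqrt h$.

The score estimate $\tilde s_t(x)$ is the average of $N'$ independent trials. For a tolerance $\delta$, we set it to zero when $t<1+\delta/(2d)$. The density estimate is $\tilde p_t(x)=\frac1N\sum_iW_i$, computed with $h=0$.

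**Theorem 3.1.** *Let $\delta\in(0,1/2)$ and $\ell=\log(dT/\delta)$. The parameters can be chosen, depending only on $(d,T,M,\delta)$, so that Algorithm 1 uses $\mathrm{poly}(d,T,M,1/\delta)$ evaluations of $s$ and elementary real operations, and the following hold.*

*(i) Score recovery:*
$$
\mathbb E\,\mathcal E_{\rm full}(\tilde s)\le Cd^2\ell^3\,\mathcal E_{\rm obs}(s)+Cd\ell^2\kappa+\delta .
$$

*(ii) Density recovery: for each $t\in[1,T)$,*
$$
\mathbb E\int\big(\sqrt{\tilde p_t}-\sqrt{p_t}\big)^2\le Cd\log T\;\mathcal E_{\rm obs}(s)+C\kappa+\delta .
$$

The proof is in Appendix A.2. One factor of $d$ comes from lowering the noise to $\eta\approx1/d$. The other comes from denoising over the short time $h\approx t/d$. The next theorem shows that no method does substantially better (proof in Appendix A.3).

**Theorem 3.2.** *Let $d$ be sufficiently large, $100\log d\le K\le cd$, and $T=d^{60}$. Consider any randomized algorithm that outputs $\tilde s_t(x)$ from $(t,x)$ using at most $e^{K/8}$ adaptive evaluations of $s$, at arbitrary times and points, and at most $e^{K/8}$ independent samples from $\mu$. There exist $\mu$ with $\mathbb E|X_0|^2\le d^{12}$ and a field with $|s|\le d^{45}$ such that*

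$$
\mathbb E\,\mathcal E_{\rm full}(\tilde s)\ \ge\ c\,\frac{d^2}{K^2}\,\mathcal E_{\rm obs}(s)+d^{-40}.
$$

**Remarks.**

1. *The bounds match.* In Theorem 3.2 we have $\kappa\le d^{-48}$. With $\delta=d^{-41}$, the additive terms in Theorem 3.1(i) are $o(d^{-40})$. Taking $K=O(\log d)$ shows that the optimal factor for polynomially many queries lies between $\Omega(d^2/\log^2d)$ and $O(d^2\log^3d)$.
2. *Transfer of guarantees.* A guarantee that needs only inverse-polynomial $\mathcal E_{\rm full}$ also holds under inverse-polynomial $\mathcal E_{\rm obs}$, after polynomial-time post-processing. Conversely, hardness of score estimation transfers to the observable error, with the tolerance divided by $\tilde O(d^2)$.
3. *The hard instance.* Mass flows at a nearly steady rate through thin shells around random points. Crossing a shell takes time about $K/d$. A solenoidal error carries the steady part of the flow along a different route, so the field need not reveal the centre of a shell. Only the variation of the flow during one crossing remains observable, and its relative size is $K/d$.

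## 4 From Invisible Errors to a Computational Advantage

Theorem 3.2 concerns black-box access to one field. We now show that gauge freedom can give an advantage over *all* efficient score approximations.

Call a sequence of fields, indexed by $k$, *efficient* if it is bounded by $\mathrm{poly}(k)$ and computed by Boolean circuits of size $\mathrm{poly}(k)$ from a fixed-point encoding of $(t,x)$. The circuits may depend arbitrarily on $\mu$. This covers polynomial-size networks evaluated in finite precision, however they are trained.

**Theorem 4.1.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $\varepsilon\in(0,1/2]$. There are efficiently samplable distributions $\mu_k$ on $\mathbb R^d$, with $k^{8/\varepsilon}\le d\le\mathrm{poly}(k)$, such that the following hold for any $3\le T\le\mathrm{poly}(k)$ and all large $k$.*

*(i) Some efficient field has $\mathcal E_{\rm obs}\le1/k$, and hence $\mathrm{KL}(p_1\|\hat p_1)\le1/(2k)$.*

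*(ii) Some efficient field has $\mathcal E_{\rm full}\le3k$ and $\mathrm{TV}(p_1,\hat p_1)=1-o(1)$.*

*(iii) Every efficient field satisfies*
$$
\mathcal E_{\rm obs}\ge k/4\qquad\text{or}\qquad\mathcal E_{\rm inv}\ge d^{1-\varepsilon}.
$$
*In particular, every efficient field has $\mathcal E_{\rm full}\ge k/4$.*

The proof is in Appendix A.4. The data have two blocks, which store a seed $z$ and its image $G(z)$ under a pseudorandom generator. Each block is readable below noise level $3$ and unreadable above it. The blocks have slightly different noise levels $(\alpha_1,\alpha_2)$, and the forward diffusion translates this pair along the diagonal.

The score is intractable in the corner of the plane where $G(z)$ is readable and $z$ is not. A divergence-free planar flow diverts the mass around that corner. This flow lifts to a solenoidal error in $\mathbb R^d$, and the resulting field is efficient.

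**Remarks.**

1. *The objectives conflict.* Take any efficient model class that contains the fields in (i) and (ii). Every DSM minimizer has $\mathcal E_{\rm obs}\ge k/4$, so (1) certifies nothing about it. Every minimizer of $\mathcal E_{\rm obs}$ samples accurately and has $\mathcal E_{\rm full}\ge d^{1-\varepsilon}$. For comparison, the zero field has $\mathcal E_{\rm full}\le d\log T$.
2. *Conservativity has a cost.* On these distributions, any constraint or penalty that keeps $\mathcal E_{\rm inv}$ below $d^{1-\varepsilon}$ excludes all efficient fields with small observable error.

## 5 Discussion and Future Work

The observable error is a strictly easier target than the score, but only by a polynomial factor in accuracy. If it can be made an arbitrarily small inverse polynomial at polynomial cost, then so can the full error. At the accuracy needed for sampling, however, one task can be easy while the other is intractable.

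The results have limits. The running time in Theorem 3.1 is a large polynomial, and a polylogarithmic gap separates Theorems 3.1 and 3.2. The exponent $2$ is proved optimal for black-box algorithms. The circuit separation in Theorem 4.1 has a smaller exponent. That theorem also does not say that every DSM minimizer samples badly, since (1) is only an upper bound. It remains open whether networks trained on natural data use solenoidal error in the way our construction does.

## References

[1] N. B. Khelifa, R. E. Turner, R. Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.

[2] B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442, 2026.

[3] C. Horvat, J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. ICLR, 2024.

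[4] A. B. Vuong et al. Are we really learning the score function? Reinterpreting diffusion models through Wasserstein gradient flow matching. 2025.

[5] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.

[6] P. Vincent. A connection between score matching and denoising autoencoders. Neural Computation, 2011.

[7] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[8] J. Benton, V. De Bortoli, A. Doucet, G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.

[9] T. Salimans, J. Ho. Should EBMs model the energy or the score? ICLR Workshop, 2021.

[10] C.-H. Chao et al. On investigating the conservative property of score-based generative models. ICML, 2023.

[11] S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

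[12] M. J. Song. Cryptographic hardness of score estimation. NeurIPS, 2024.

[13] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

[14] Z. Xun, E. Price. Query lower bounds for diffusion sampling. 2026.

[15] R. Neal. Annealed importance sampling. Statistics and Computing, 2001.

[16] J. Sohl-Dickstein et al. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.

[17] C.-W. Huang, J. H. Lim, A. Courville. A variational perspective on diffusion-based generative models and score matching. NeurIPS, 2021.

[18] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[19] G. Poltyrev. On coding without restrictions for the AWGN channel. IEEE Trans. Inf. Theory, 1994.

[20] E. Arıkan. Channel polarization. IEEE Trans. Inf. Theory, 2009.

[21] V. Guruswami, P. Xia. Polar codes: speed of polarization and polynomial gap to capacity. IEEE Trans. Inf. Theory, 2015. Numbering follows arXiv:1304.4321.

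[22] I. Haitner, O. Reingold, S. Vadhan. Efficiency improvements in constructing pseudorandom generators from one-way functions. SIAM J. Comput., 2013.

[23] E. Carlen. Conservative diffusions. Commun. Math. Phys. 94, 1984.

[24] H. Föllmer. Time reversal on Wiener space. Lecture Notes in Math. 1158, 1986.

[25] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*, Chapter 7. Springer, 2001.

[26] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Comput., 1999.

[27] R. Alicki, M. Fannes. Continuity of quantum conditional information. J. Phys. A, 2004.

## Appendix A. Proofs of Main Results

Symbols introduced in Appendices A.2–A.4 are local to their subsection.

### A.1 Preliminary results

Write $X_t=X_{t-h}+\sqrt h\,Z$. Tweedie's formula, followed by Jensen's inequality with $h=t$, gives

$$
g_t(X_t)=-\frac{\mathbb E[Z\mid X_t]}{\sqrt h},\qquad \|g_t\|_t^2\le\frac dt,\qquad \mathbb E\exp\Big(\frac{t|g_t(X_t)|^2}{4d}\Big)\le\sqrt2. \tag{4}
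$$

For $h<t$ we also have

$$
\mathbb E\,\frac{p_{t-h}(X_{t-h})}{p_t(X_t)}=\iint\gamma_h(x-y)\frac{p_{t-h}(y)^2}{p_t(x)}\,dx\,dy\le\Big(\frac t{t-h}\Big)^d. \tag{5}
$$

Indeed, the integral is convex in $\mu$, and a Gaussian computation gives equality when $\mu$ is a point mass.

**Lemma A.1.** *For probability measures $\nu,\hat\nu$ on $\mathbb R^d$,*
$$
|\mathbb E_\nu\xi-\mathbb E_{\hat\nu}\xi|^2\le8\,\mathrm{Hel}^2(\nu,\hat\nu)\,\big(1+\mathrm{KL}(\nu\|\gamma_1)+\mathrm{KL}(\hat\nu\|\gamma_1)\big).
$$

*Proof.* Fix a unit vector $\theta$. By Cauchy–Schwarz, the squared difference of the means of $\theta\cdot\xi$ is at most $2\,\mathrm{Hel}^2(\nu,\hat\nu)\,(\mathbb E_\nu+\mathbb E_{\hat\nu})(\theta\cdot\xi)^2$. The entropy inequality applied to $(\theta\cdot\xi)^2/4$ gives $\mathbb E_\nu(\theta\cdot\xi)^2\le4\,\mathrm{KL}(\nu\|\gamma_1)+2$, and likewise for $\hat\nu$. ∎

We use two classical facts about diffusions with finite energy.

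**(D1) Existence and time reversal** [23, 24]. Suppose $\partial_rp_r=-\nabla\cdot(b_rp_r)+\frac\eta2\Delta p_r$ weakly on a compact interval, with $\int(\|b_r\|_r^2+\|g_r\|_r^2)\,dr<\infty$. Then there is a Markov path law $\mathbb P$ with marginals $p_r$ under which $dY_r=b_r(Y_r)\,dr+\sqrt\eta\,dB_r$. Its time reversal has drift $-b+\eta g$.

**(D2) Girsanov's theorem** [24, 25]. Let $\mathbb P$ have drift $b$ of finite energy. Let $\mathbb Q$ have the same noise, a bounded adapted drift $b'$, and a positive initial density. Then $\mathbb P\ll\mathbb Q$, and $\log\frac{d\mathbb P}{d\mathbb Q}$ is the initial log-density ratio plus $\mathcal M+\frac12\langle\mathcal M\rangle$. Here $\mathcal M$ is the terminal value of a continuous $\mathbb P$-martingale started at zero, and $\langle\mathcal M\rangle=\eta^{-1}\int|b-b'|^2$.

If $v$ is exact with finite energy and $\lambda=(1+\eta)/2$, then $b=-\lambda v+\eta g$ satisfies (D1). The reversed drift is $\lambda v$. Taking $\eta=1$ and the minimizer in (2), (D2) shows that (1) holds for all bounded measurable fields. This is the argument of [1, Appendix C].

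### A.2 Proof of Theorem 3.1

Let $\delta_1>0$ be an inverse polynomial, chosen in Step 5.

*Step 1: Smoothing.* Let $v^\circ$ be the minimizer in (2). For $r\in[1/2,1)$ put $v_r^\circ=g_r$, and recall that $s_r=0$ there. For $\rho\le1/4$ and $\sigma$ uniform on $[\rho,2\rho]$, define

$$
s'_r=\mathbb E_\sigma[s_{r-\sigma}*\gamma_\sigma],\qquad v_r=\frac{\mathbb E_\sigma[(p_{r-\sigma}v^\circ_{r-\sigma})*\gamma_\sigma]}{p_r}.
$$

The field $v$ is exact, because convolution commutes with derivatives and $p_{r-\sigma}*\gamma_\sigma=p_r$. For fixed $\sigma$, the contribution to $(v_r-s'_r)(X_r)$ is

$$
\mathbb E\big[(v^\circ-s)_{r-\sigma}(X_{r-\sigma})\mid X_r\big]+\Big(\mathbb E\big[s_{r-\sigma}(X_{r-\sigma})\mid X_r\big]-(s_{r-\sigma}*\gamma_\sigma)(X_r)\Big).
$$

Jensen's inequality controls the first term. By Pinsker's inequality, the square of the second is at most $2M^2\,\mathrm{KL}\big(\mathrm{Law}(X_{r-\sigma}\mid X_r)\,\|\,\mathcal N(X_r,\sigma I)\big)$. The mean of this divergence is $\mathbb E\log[p_{r-\sigma}(X_{r-\sigma})/p_r(X_r)]$, which is at most $4d\rho$ by (5). Hence

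$$
\int_1^T\|v_r-s'_r\|_r^2\,dr\le2\mathcal E_{\rm obs}(s)+8d\rho+16M^2d\rho T .
$$

The total variation of the smoothing kernel in space and time gives

$$
|s'_r(y)-s'_{r'}(y')|\le CM\big(|y-y'|/\sqrt\rho+d|r-r'|/\rho\big).
$$

Also $|\hat s|\le M$, and $\mathbb E|\hat s_r(y)-s'_r(y)|^2\le M^2/m$ for each $(r,y)$.

Let $\mathbb P$ be the law on $[t-h,T]$ given by (D1) for $b=-\lambda v+\eta g$. It does not depend on $\hat s$. Let $r^-\le r\le r^+$ be the grid points adjacent to $r$. Then $\mathbb E|Y_r-Y_{r^\pm}|^2\le2\tau\big(d+\int\|b\|^2\big)$. The energy $\int\|b\|^2$ is polynomially bounded, since $\mathcal E_{\rm obs}(s)\le2M^2T+2d\log T$. We can therefore choose $1/\rho$, and then $m$ and $n$, polynomially large so that

$$
\mathbb E\,\mathbb E_{\mathbb P}\int_{t-h}^T|v_r(Y_r)-\hat s_{r^\pm}(Y_{r^\pm})|^2\,dr\le e_1:=4\mathcal E_{\rm obs}(s)+\delta_1. \tag{6}
$$

From now on, probabilities and divergences are also averaged over $\hat s$.

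*Step 2: Three laws for the pair $(x,Y)$.* All three have noise variance $\eta$.

- Under $\mathcal P$, draw $Y\sim\mathbb P$ and then $x\sim\mathcal N(Y_{t-h},hI)$.
- Under $\mathcal F$, draw $x\sim p_t$ and $Y_{t-h}\sim\mathcal N(x,hI)$. Run $Y$ forward with drift $-\lambda\hat s_{r^-}(Y_{r^-})$.
- Under $\mathcal B$, draw $Y_T\sim\gamma_T$ and run $Y$ backward with drift $\lambda\hat s_{r^+}(Y_{r^+})$. Then draw $x\sim\mathcal N(Y_{t-h},hI)$.

The algorithm samples the grid values of $\mathcal F(\cdot\mid x)$. Given the grid values, both $\mathcal F$ and $\mathcal B$ fill in Brownian bridges. With $W$ as in (3), it follows that

$$
\hat w:=\frac{d\mathcal B}{d\mathcal F}=\frac W{p_t(x)} .
$$

Put $w=d\mathcal P/d\mathcal F$. Both laws give $x$ the marginal $p_t$, so $\mathbb E_{\mathcal F}[w\mid x]=1$. Applying (D2) in reversed time, together with (6), gives

$$
\mathbb E_{\mathcal F}\big(\sqrt{\hat w}-\sqrt w\big)^2\le\mathrm{KL}(\mathcal P\|\mathcal B)\le\kappa+\frac{e_1}{2\eta}. \tag{7}
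$$

*Step 3: The tail of $w$.* By (D2) in forward time,

$$
\log w=\log\frac{p_{t-h}(Y_{t-h})}{p_t(x)}+\mathcal M+\tfrac12\langle\mathcal M\rangle,
$$

where

$$
\langle\mathcal M\rangle\le\frac2\eta\int|v_r(Y_r)-\hat s_{r^-}(Y_{r^-})|^2dr+2\eta\int|g_r(Y_r)|^2dr .
$$

Fix $u\ge1$. Under $\mathcal P$ we have four estimates.

- The log-ratio exceeds $u$ with probability at most $e^{1-u}$, by (5) and $t/(t-h)\le1+1/d$.
- The first term in the bound on $\langle\mathcal M\rangle$ exceeds $u$ with probability at most $2e_1/\eta$, by (6).
- The second term exceeds $8u$ with probability at most $\sqrt2e^{-u}$. Indeed, (4) and Jensen's inequality for the probability measure $dr/(r\log T)$ give $\mathbb E\exp(\frac\eta4\int|g_r(Y_r)|^2dr)\le\sqrt2$.
- The exponential martingale inequality gives $\mathcal P(\mathcal M>6u,\ \langle\mathcal M\rangle\le9u)\le e^{-2u}$.

Thus $\mathcal P(w>e^{12u})\le2e_1/\eta+6e^{-u}$.

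Take $N=\lceil e^{14u}\rceil$, and let $\bar w$ be the average of $w$ over the $N$ paths. These paths are independent given $x$ and $\hat s$. Truncate $w$ at $e^{12u}$. The truncated variable has conditional variance at most $e^{12u}$, so

$$
\mathbb E|1-\bar w|\le2\,\mathcal P(w>e^{12u})+\sqrt{e^{12u}/N}\le\frac{4e_1}\eta+13e^{-u}. \tag{8}
$$

*Step 4: Resampling.* Let $\nu_x$ be the law of $(Y_{t-h}-x)/\sqrt h$ under $\mathcal P(\cdot\mid x)$. By (4), its mean is $\sqrt h\,g_t(x)$. Let $\hat\nu_x$ be the law of $\xi_I$.

Define $\alpha,\beta\in\mathbb R^N$ by $\alpha_i=\sqrt{\hat w_i/N}$ and $\beta_i=\sqrt{w_i/N}$. Consider the joint law of $x\sim p_t$, $\hat s$ and the $N$ paths, multiplied by counting measure on an index $i$.

- The density $\alpha_i^2/|\alpha|^2$ gives $(x,\xi_i)$ the law $p_t\hat\nu_x$.
- The density $\beta_i^2$ gives $(x,\xi_i)$ the law $p_t\nu_x$.

The triangle inequality gives $\big|\alpha/|\alpha|-\beta\big|\le2|\alpha-\beta|+\big|1-|\beta|\big|$, and $(1-|\beta|)^2\le|1-\bar w|$. Data processing, (7) and (8) now yield

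$$
\mathbb E_{x\sim p_t}\mathrm{Hel}^2(\hat\nu_x,\nu_x)\le\Theta:=8\kappa+\frac{12e_1}\eta+26e^{-u}.
$$

*Step 5: Conclusion.* Since $\xi_I$ is one of $N$ standard Gaussians, $\hat\nu_x\le N\gamma_1$. Therefore $\mathrm{KL}(\hat\nu_x\|\gamma_1)\le\log N$ and $\mathbb E|\xi_I|^2\le Nd$.

Put $C_x=\mathbb E_{\nu_x}[d\nu_x/d\gamma_1]$. Then $\mathrm{KL}(\nu_x\|\gamma_1)\le\log C_x\le\log N+C_x/N$, and $\mathbb EC_x\le e$ by (5). Lemma A.1, the bound $\mathrm{Hel}^2\le2$, and the bias–variance decomposition give

$$
h\,\mathbb E\|\tilde s_t-g_t\|_t^2\le8(1+2\log N)\,\Theta+\frac{16e}N+\frac{Nd}{N'} .
$$

We have $\int_{1+\delta/(2d)}^Tdt/h\le Cd\ell$. The remaining times contribute at most $\delta/2$, by (4). Choose $u=C\ell$, and then choose $1/\delta_1$ and $N'$ polynomially large. Since $1/\eta\le d\ell$, part (i) follows.

For (ii), repeat Steps 1–3 with $h=0$ and $Y_t=x$. Then $\tilde p_t(x)=p_t(x)|\alpha|^2$, so

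$$
\mathbb E\int(\sqrt{\tilde p_t}-\sqrt{p_t})^2=\mathbb E(|\alpha|-1)^2\le2\,\mathbb E|\alpha-\beta|^2+2\,\mathbb E|1-\bar w|\le\Theta .\qquad∎
$$

### A.3 Proof of Theorem 3.2

We construct a random instance. Fix $A=10^4$ and set

$$
r_*=\sqrt{Ad},\quad r_0=r_*e^{-K/d},\quad R=d^5r_*,\quad N=(1+d^5)^d,\quad\beta=d^{-13},\quad\pi=d^{-40}.
$$

Let $Q$ be the centred ball of radius $R$, and let $c_1,c_1',\dots,c_N,c_N'$ be independent uniform points of $Q$. Since $K/d$ is small, $r_0\ge r_*/2$.

*Step 1: The data.* A component $\omega=(m,\sigma)\in Q\times[0,2A]$ stands for $\mathcal N(m,\sigma I)$. Its density at time $t$ is $\Gamma_\omega=\gamma_{t+\sigma}(\cdot-m)$. For each $j$, define a law $P_j$ on components with two separately labelled parts.

- The *cluster* has weight $1-\beta$. Here $m=c_j$, and $\sigma$ has density $f(\sigma)=\frac32(1-|\sigma-A+3|)_+^2$.
- The *loop* has weight $\beta$. It is the rectangle
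$$(c_j,0)\to(c_j,2A)\to(c_j',2A)\to(c_j',0)\to(c_j,0).$$
Its edges are numbered 1 to 4. Each is parametrized affinely by a unit interval and carries mass $\beta/4$ uniformly.

Let $\mu_j$ be the corresponding mixture, and set $\mu=(1-\pi)\mathbb E\mu_1+\frac\pi N\sum_j\mu_j$. Suppressing $t$, write

$$
p^j=\int\Gamma_\omega\,dP_j,\qquad\bar p=\mathbb Ep^j,\qquad p=(1-\pi)\bar p+\frac\pi N\sum_jp^j .
$$

For $|y|=r$, the substitution $u=r^2/\tau$ gives

$$
\int_0^\infty F(\tau)\gamma_\tau(y)\frac{d\tau}\tau=C_d\,r^{-d}\,\mathbb EF(r^2/\chi_d^2),\qquad C_d=\frac2{|S^{d-1}|}, \tag{9}
$$

where $\chi_d^2$ is a chi-squared variable. Put $\phi_t(r)=\mathbb Ef(r^2/\chi_d^2-t)$. Let $a_t=\min_{r\in[r_0,r_*]}\phi_t(r)$ for $t\le5$, and $a_t=0$ for $t>5$.

*Step 2: The field.* Give each component the velocity $V_\omega=\nabla\log\Gamma_\omega$ on the cluster, and

$$
V_\omega=\nabla\log\Gamma_\omega-\frac{4(1-\beta)a_t}\beta\big(\dot\sigma\,\nabla\log\Gamma_\omega-2\dot m\big)
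$$

on the loop. Dots denote derivatives along the loop. We have $\nabla\cdot(\dot\sigma\nabla\Gamma_\omega-2\dot m\Gamma_\omega)=2\dot\Gamma_\omega$, which integrates to zero around the loop. Hence the following field is exact:

$$
v=\frac{(1-\pi)\nabla\bar p+\frac\pi N\sum_j\int V_\omega\Gamma_\omega\,dP_j}{(1-\pi)\bar p+\frac\pi N\sum_j\int\Gamma_\omega\,dP_j}. \tag{10}
$$

Call a pair $(\omega,x)$ *revealed* if $t\le5$ and one of the following holds:

- $\omega$ is in a cluster or on edge 1, and $|x-m|\le r_0$;
- $\omega$ is on edge 3, and $|x-m|<r_*$;
- $\omega$ is on edge 4, and $|x-m|\le r_*/16$.

All other pairs are *withheld*. Define $s(x)$ by (10), with both integrals restricted to revealed pairs. Define $s^{-j}$ in the same way, with the index $j$ deleted. Then $s^{-j}$ is independent of $(c_j,c_j')$. At all times, $s=s^{-j}$ outside $B(c_j,r_0)\cup Z_j$, where

$$
Z_j=B(c_j',r_*)\cup\{y:\mathrm{dist}(y,[c_j,c_j'])\le r_*/16\}.
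$$

All velocities, and so also $s$, are bounded by $H(x)=C\beta^{-1}(|x|+R)/t$. For $t>5$ they are bounded by $(|x|+R)/t$.

Finally, set $s$ and $s^{-j}$ to zero on $\{|x|>d^{31}\}$. This makes $|s|\le d^{45}$. It changes $s$ by $e^{-cd}$ in the time-integrated $L^2$ norm, and we ignore it in Step 4.

*Step 3: A hitting estimate.* Fix $r\in[r_0,r_*]$. Let $\theta$ be a uniform unit vector and $x=c_j-r\theta$. Let $y$ be a function of $x$, $r$ and randomness independent of $(c_j,c_j',\theta)$. We claim that

$$
\Pr(y\in B(c_j,r_0))\le2(r_0/r)^{d-1},\qquad\Pr(y\in Z_j)\le e^{-cd}. \tag{11}
$$

The law of $(x,\theta)$ is at most $(1+r/R)^d\le2$ times the law in which $x$ is uniform on $B(0,R+r)$ and independent of $\theta$. Under the latter law, $c_j=x+r\theta$ is uniform on a sphere given $(x,y,c_j')$. A ball of radius $r'<r$ covers at most a fraction $(r'/r)^{d-1}$ of that sphere. This proves the first bound.

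If $y$ is within $r_*/16$ of the segment, then $|y-(1-u)c_j-uc_j'|\le r_*/8$ for one of $O(d^5)$ grid values $u\in[0,1]$.

- For $u\le1/2$, this confines $c_j$ to a ball of radius $r_*/4\le r/2$. The probability is at most $2\cdot2^{-(d-1)}$.
- For $u>1/2$, it confines $c_j'$ to such a ball. The probability is at most $(r_*/R)^d$.

The last bound also covers the event $y\in B(c_j',r_*)$. This proves (11).

*Step 4: The observable error.* We show that

$$
\mathbb E\,\mathcal E_{\rm obs}(s)\le\mathbb E\int_1^T\|s_t-v_t\|_t^2\,dt\le C\pi K^3/d^2. \tag{12}
$$

The definitions give

$$
p\,(s-v)=\frac\pi N\sum_j\int_{\rm withheld}(s-V_\omega)\Gamma_\omega\,dP_j .
$$

We split the withheld pairs into three classes. For each, we bound the expected integral of the square of its contribution, divided by $p$.

*(a) Far pairs*, meaning $|x-m|\ge r_*$. Let $p^j_{\rm far}$ be their density. It is bounded by

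$$
\Psi(x)=\sup_{t\le\tau\le t+2A}\gamma_\tau\big(\max\{r_*,|x|-R\}\big),
$$

where $\gamma_\tau$ is viewed as a radial function. Since $N=(1+R/r_*)^d$, integration in polar coordinates gives

$$
\int(|x|+R)^2\gamma_\tau\big(\max\{r_*,|x|-R\}\big)\,dx\le N\int(2R+r_*+|y|)^2\gamma_\tau(y)\,dy .
$$

We have $\gamma_\tau\le\sqrt e\,\gamma_{\tau'}$ whenever $\tau\le\tau'\le(1+1/d)\tau$. The supremum defining $\Psi$ can therefore be replaced by a sum of $O(d)$ terms, and

$$
\int H^2\Psi\le CNd\,\beta^{-2}(R^2+td)/t^2 .
$$

By independence, $\mathbb E(\frac1N\sum_jp^j_{\rm far})^2\le\bar p^2+\bar p\,\Psi/N$. Using $p\ge\bar p/2$, this class contributes at most

$$
C\pi^2\int_1^T\!\!\int H^2(\bar p+\Psi/N)\le C\pi^2d^{38}=C\pi d^{-2}.
$$

*(b) Shell pairs*, meaning that $t\le5$, $\omega$ is in a cluster or on edge 1, and $r_0<|x-m|<r_*$. Let $p^j_{\rm sh}$ be their density and $J^j_{\rm sh}=\int_{\rm shell}V_\omega\Gamma_\omega\,dP_j$. By Cauchy–Schwarz over $j$, their contribution at time $t$ is at most

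$$
2\pi\,\mathbb E\int p^1_{\rm sh}|s|^2+2\pi\,\mathbb E\int|J^1_{\rm sh}|^2/p^1 . \tag{13}
$$

In the first term, (11) with $y=x$ lets us replace $s$ by $s^{-1}$ at cost $e^{-cd}$. Next use independence, $\mathbb Ep^1_{\rm sh}\le\bar p$, and Jensen's inequality for the weighted average defining $s^{-1}$. With $\mathcal I$ denoting Fisher information, this gives

$$
\mathbb E\int p^1_{\rm sh}|s^{-1}|^2\le\mathbb E\int\bar p\,|s^{-1}|^2\le2\mathcal I(\bar p)+2\pi\int H^2\bar p\le2\mathcal I(\bar p)+Cd^{-3}.
$$

Fisher information is convex and decreases under convolution, so $\mathcal I(\bar p)\le\mathcal I(\mathrm{Unif}(Q)*\gamma_1)+\beta d$. The score of $\mathrm{Unif}(Q)*\gamma_1$ is $O(e^{-cd})$ on $B(0,R-d)$. By (4), the complement contributes at most $d\Pr(|c_1|>R-2d)+e^{-cd}\le Cd^3/R$. The first term of (13) is therefore at most $C\pi d^{-2}$.

For the second term, put $y=x-c_1$ and $r=|y|$. The summand $\nabla\log\Gamma_\omega$ on edge 1 contributes at most $C\pi\beta d$. By (9), the rest of $J^1_{\rm sh}$ is $1-\beta$ times

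$$
\int_0^{2A}(f(\sigma)-a_t)\nabla\gamma_{t+\sigma}(y)\,d\sigma=-C_dr^{-d}\,y\,(\phi_t(r)-a_t\psi),
$$

where $\psi=\Pr(t\le r^2/\chi_d^2\le t+2A)\ge1-e^{-cd}$. Formula (9) also gives $p^1(x)\ge(1-\beta)C_dr^{-d}\phi_t(r)$.

The function $\sqrt f$ is Lipschitz. Minkowski's inequality therefore gives

$$
0\le\sqrt{\phi_t(r)}-\sqrt{a_t}\le C(r_*^2-r_0^2)\,\|1/\chi_d^2\|_{L^2}\le CK/d .
$$

Since $\phi_t-a_t\le2\sqrt{\phi_t}(\sqrt{\phi_t}-\sqrt{a_t})$ and $a_t\le\phi_t\le3/2$, we obtain $(\phi_t-a_t\psi)^2/\phi_t\le CK^2/d^2$. The integral of $C_dr^{-d}$ over the shell is $2K/d$, and $r^2\le Ad$. The second term of (13) is thus at most $C\pi K^3/d^2$.

*(c) Remaining pairs.* These have $|x-m|<r_*$, so $|x|\le2R$. By Cauchy–Schwarz they contribute at most $\pi\,\mathbb E\iint|s-V_\omega|^2\Gamma_\omega\,dP_1\,dx$, with the integral restricted to this class.

For $t\le5$, they lie on edge 2, or on edge 4 with $|x-m|>r_*/16$. Their mass is $e^{-cd}$ by chi-squared concentration.

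For $t>5$, the cluster components have variance at least $A+1$. The mass of the class is then at most $\beta+e^{-cd}$, and $|s-V_\omega|\le6R/t$.

After integration in time, this class contributes at most $C\pi\beta R^2\le C\pi d^{-2}$. This completes the proof of (12).

*Step 5: The score cannot be found.* Let $q_j$ be the part of $p$ that comes from cluster $j$, including its weight $\pi(1-\beta)/N$. Let $G_j=\nabla\log q_j$ and

$$
S_j=\{x:\ r_*e^{-3K/(4d)}\le|x-c_j|\le r_*e^{-K/(2d)}\}.
$$

For $t\le5$ and $x\in S_j$, the vector $G_j$ points towards $c_j$. Its length depends only on $(t,|x-c_j|)$ and lies between $c\sqrt d$ and $C\sqrt d$.

For $\tau\in[A-1,A+1]$ we have $\int_1^5f(\tau-t)\,dt=1$. For the radii of $S_j$, the variable $r^2/\chi_d^2$ lies in this interval with probability at least $1/2$, because $K/d$ is small. By (9),

$$
P_0:=\int_1^5\sum_j\int_{S_j}q_j\,dx\,dt\ge c\pi K/d .
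$$

We first show that $g$ is close to $G_j$ on $S_j$. We have

$$
q_j|g-G_j|\le|\nabla(p-q_j)|+(p-q_j)|G_j| .
$$

The density $p-q_j$ consists of loop $j$, of mass $\pi\beta/N$, and a part independent of $c_j$. Both are mixtures of Gaussians with variance at least $1$. The gradient of each therefore has $L^1$ norm at most $\sqrt d$ times its mass. For fixed $x$, $\Pr(x\in S_j)\le2e^{-K/2}/N$. Hence

$$
\mathbb E\int_1^5\sum_j\int_{S_j}q_j|g-G_j|\le C\sqrt d\,(e^{-K/2}+\pi\beta)=o(\sqrt d\,P_0). \tag{14}
$$

Now draw $x$ from $q_j$ conditioned on $S_j$, and condition on its radius. Run the algorithm with $s^{-j}$ in place of $s$, replacing by $0$ any training sample drawn from $\mu_j$. By (11), this run agrees with the true run except with probability

$$
e^{K/8}\big(2e^{-K/5}+e^{-cd}+\pi/N\big)=o(1).
$$

The sphere estimate of Step 3 also shows that the output of this run is within $|G_j|/2$ of $G_j$ with probability at most $2\cdot2^{-(d-1)}$. Combining these facts with (14),

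$$
\mathbb E\int_1^5\sum_j\int_{S_j}q_j|\tilde s-g|\ge c\sqrt d\,P_0 .
$$

Cauchy–Schwarz gives $\mathbb E\,\mathcal E_{\rm full}(\tilde s)\ge c\,dP_0\ge c\pi K$.

By (12), for a small enough constant $c'$, the mean of $\mathcal E_{\rm full}(\tilde s)-c'(d/K)^2\mathcal E_{\rm obs}(s)$ is at least $c'\pi K\ge d^{-40}$. Some instance attains at least this mean. ∎

### A.4 Proof of Theorem 4.1

Put $w=k^{-3}$. A quantity is *negligible* if it is at most $\mathrm{poly}(k)\,2^{-ck}$. We first encode one bit so that it disappears sharply at noise level $3$.

**Lemma A.2.** *There are laws $\nu^0,\nu^1$ on $\{\pm1\}^m$, with $k^{8/\varepsilon}\le m\le\mathrm{poly}(k)$, such that $\nu^b_\tau=\nu^b*\gamma_\tau$ has the following properties.*

*(a) One polynomial-size circuit recovers $b$ from a sample of $\nu_\tau^b$ with error at most $2^{-k}$, for all $\tau\in[1,3-w]$.*

*(b) $\mathrm{TV}(\nu^0_\tau,\nu^1_\tau)\le2^{-k}$ for $\tau\ge3+w$.*

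*(c) The laws are efficiently samplable, and $\nu^b_\tau$ and its gradient are computable in polynomial time. A fixed change of coordinate signs exchanges $\nu^0$ and $\nu^1$.*

*Proof.* Start from the point masses at $\pm1$ and apply the transforms

$$
(+):\ \nu^b\mapsto\nu^b\otimes\nu^b,\qquad(-):\ \nu^b\mapsto\tfrac12\sum_{u\in\{0,1\}}\nu^{b\oplus u}\otimes\nu^u .
$$

The recursion gives (c). For the symmetric channel $b\mapsto\nu_\tau^b$, these are Arıkan's transforms [20], up to equivalence of channels.

Let $\mathsf H$ be the conditional entropy, in bits, of a uniform input. Let $\mathsf Z=\int\sqrt{\nu^0_\tau\nu^1_\tau}$. We use the following facts from [21, (1), (7), Propositions 3–4, Lemma 8]. They extend from finite output alphabets by symmetric quantization.

- $\mathsf Z^2\le\mathsf H\le\mathsf Z$.
- The transform $(+)$ squares $\mathsf Z$, and $(-)$ at most doubles it.
- After $n$ uniformly random transforms, the mean of $\mathsf H$ is unchanged, and $\mathbb E\sqrt{\mathsf H(1-\mathsf H)}\le\Lambda^n$ for an absolute constant $\Lambda<1$.

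Apply the same random transforms at levels $3-w$ and $3+w$, giving entropies $\mathsf H$ and $\mathsf H'$. The entropy of the initial channel has positive derivative at $\tau=3$, so $\mathbb E(\mathsf H'-\mathsf H)\ge cw$. If $\mathsf H>2^{-8}$ or $\mathsf H'<1-2^{-8}$, then

$$
\mathsf H'-\mathsf H\le2^8\big(\mathsf H(1-\mathsf H)+\mathsf H'(1-\mathsf H')\big).
$$

For $n=C\log(1/w)$ this cannot hold for every sequence of transforms. Some sequence therefore has $\mathsf Z\le1/16$ at level $3-w$, and $\mathrm{TV}\le\sqrt{1-\mathsf Z^2}\le1/8$ at level $3+w$.

A further $(+)$ followed by $(-)$ maps $\mathsf Z$ to at most $2\mathsf Z^2$ and $\mathrm{TV}$ to at most $4\,\mathrm{TV}^2$. It multiplies $m$ by $4$. After $O(\varepsilon^{-1}\log k)$ such rounds, both quantities are at most $2^{-k^3}$, and $m\ge k^{8/\varepsilon}$. Data processing extends the two bounds to all lower and all higher levels, respectively. This proves (b).

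For (a), take a grid of levels $\tau'\in[1,3-w]$ with spacing at most $1/m$. Choose the level nearest to $|x|^2/m-1$, and compare the two likelihoods at that level to within a factor $2$. Except with probability $2e^{-ck^2}$, the chosen level satisfies $|\tau'-\tau|\le k/\sqrt m$.

For each such $\tau'$, the test has error at most $2\cdot2^{-k^3}$ under $\nu^b_{\tau'}$. By convexity, $\int(\nu^b_\tau)^2/\nu^b_{\tau'}\le\int\gamma_\tau^2/\gamma_{\tau'}\le e^{Ck^2}$. Cauchy–Schwarz and a union bound over the grid finish the proof. ∎

*Step 1: The data.* Let $G:\{0,1\}^k\to\{0,1\}^{2k}$ be a pseudorandom generator secure against polynomial-size circuits [26]. Independently draw

$$
z\sim\mathrm{Unif}\{0,1\}^k,\qquad\sigma\sim\mathrm{Unif}[\tfrac12,\tfrac32],\qquad\theta\sim\mathrm{Unif}[-20w,20w],
$$

and put $y=G(z)$. Given these, draw $X_0$ from $\bigotimes_j\nu^{z_j}_{\sigma+\theta}\otimes\bigotimes_j\nu^{y_j}_\sigma$. The two blocks have dimensions $d_1=km$ and $d_2=2km$, so $d=3km$. At time $t$, with $\tau=t+\sigma$, their noise levels are

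$$
\alpha=(\alpha_1,\alpha_2)=(\tau+\theta,\tau).
$$

Let $P_\alpha$ be the density of $X_t$ given $\alpha$.

The *null model* is the same, except that $y$ is uniform and independent of $z$. Its objects carry a bar. We have $p_t\le4^k\bar p_t$.

Let $\hat z(x)$ and $\hat y(x)$ be the decoded blocks, and let $\hat\alpha_i(x)=|x^{(i)}|^2/d_i-1$. For $t\le3$, Gaussian concentration gives $|\hat\alpha_i(X_t)-\alpha_i|\le w/2$ except with probability $2^{-k}$, in both models.

*Step 2: The null score, and proof of (ii).* Put $D(t)=\mathrm{KL}(p_t\|\bar p_t)$. The relative de Bruijn identity reads

$$
\int_{t_1}^{t_2}\|g_t-\bar g_t\|_t^2\,dt=2\big(D(t_1)-D(t_2)\big). \tag{15}
$$

Hence $\mathcal E_{\rm full}(\bar g)\le4k\log2<2.8k$.

By Lemma A.2(b), $\mathrm{TV}(p_T,\bar p_T)$ is negligible. The drift $\bar g$ therefore generates a law negligibly close to $\bar p_1$. The event $\hat y=G(\hat z)$ separates this law from $p_1$. Step 4 approximates $\bar g$ efficiently, to any inverse-polynomial accuracy in both $L^2(p_t)$ and $L^2(\bar p_t)$. With (D2), this proves (ii).

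For (i), define

$$
I_0=[1,\tfrac32-50w],\qquad I_1=[\tfrac32+50w,\tfrac52-50w].
$$

Outside $I_0\cup I_1$ we use the field $\bar g$. To bound its error, let $X^r_t$ be the process with $y=G(z)\oplus r$, where $r$ is uniform on $\{0,1\}^{2k}$. By the symmetry in Lemma A.2(c), $D(t)$ is the mutual information between $r$ and $X_t^r$.

The law of $(r,X_t^r)$ is $1$-Lipschitz in $t$ for total variation, since $\tau$ is uniform on a unit interval. For $t\ge\frac52+50w$ it is negligibly close to a product law. Two joint laws at total variation distance $\epsilon$ give conditional entropies of $r$ that differ by at most $C\epsilon(k+\log(1/\epsilon))$ [27]. Consequently $D(3)=o(1)$, and (15) gives

$$
\int_{[1,T]\setminus(I_0\cup I_1)}\|g_t-\bar g_t\|_t^2\,dt\le Cwk=Ck^{-2}. \tag{16}
$$

*Step 3: A flow around the corner.* Define the corner $\mathcal H=\{\alpha_1\ge3-5w,\ \alpha_2\le3+5w\}$, and two piecewise linear functions:

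- $\chi(\tau)$ equals $1$ for $|\tau-3|\le25w$, equals $0$ for $|\tau-3|\ge50w$, and is linear in between.
- $\psi(\theta)$ vanishes at $\pm20w$, has slope $3$ on $[-20w,-10w]$, and has slope $-1$ on $[-10w,20w]$.

Set $\Psi(\tau,\theta)=\chi(\tau)\psi(\theta)$ for $t\in I_1$, and $\Psi=0$ for $t\in I_0$. Define the bounded coefficients

$$
b_2=1+\partial_\theta\Psi,\qquad b_1=b_2-\partial_\tau\Psi .
$$

For $t\in I_0$, the pair $\alpha$ never lies in $\mathcal H$. For $t\in I_1$, the condition $\alpha\in\mathcal H$ implies $\theta\ge-10w$ and $|\tau-3|\le25w$. Thus $b_1=b_2=0$ almost everywhere on $\mathcal H$.

Write $X_t=X_{t-w}+\sqrt w\,Z$, and define

$$
V=-\big(b_1Z^{(1)},b_2Z^{(2)}\big)/\sqrt w,\qquad v_t=\mathbb E[V\mid X_t].
$$

By (4) applied conditionally on $\alpha$, we have $p_tv_t=\mathbb E_\alpha(b_1\nabla_1P_\alpha,b_2\nabla_2P_\alpha)$. Now use $\Delta_iP_\alpha=2\partial_{\alpha_i}P_\alpha$, together with $\partial_\tau=\partial_{\alpha_1}+\partial_{\alpha_2}$ and $\partial_\theta=\partial_{\alpha_1}$. This gives

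$$
\nabla\cdot\big(p_t(v_t-g_t)\big)=\frac2{40w}\iint\big(\partial_\theta\Psi\,\partial_\tau P_\alpha-\partial_\tau\Psi\,\partial_\theta P_\alpha\big)\,d\tau\,d\theta=0 .
$$

The last equality is integration by parts, since $\Psi$ vanishes on the boundary of the rectangle that carries $(\tau,\theta)$. Hence $v_t$ is exact on $I_0\cup I_1$.

*Step 4: Efficient approximation, and proof of (i).* Let $v^z=\mathbb E[V\mid X_t,z]$, and let $\bar v$ be the conditional mean of $V$ given $X_t$ in the null model. On $I_0\cup I_1$ define

$$
s_t(x)=\begin{cases}v_t^{\hat z(x)}(x)&\text{on }E_1=\{\hat\alpha_1\le3-3w\},\\ \bar v_t(x)&\text{on }E_2=\{\hat\alpha_2\ge3+3w\}\setminus E_1,\\ 0&\text{elsewhere.}\end{cases}
$$

All these conditional means are bounded by $C(|x|+\sqrt d)$. By Cauchy–Schwarz, events of negligible probability therefore contribute negligibly. We check each region.

- On $E_1$, we have $\hat z=z$ except with negligible probability. Jensen's inequality gives $\mathbb E\,\mathbf 1_{E_1}|v-v^{\hat z}|^2\le\mathbb E\,\mathbf 1_{E_1}|v^z-v^{\hat z}|^2$, which is negligible.
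- On $E_2$, put $\phi=(v-\bar v)\mathbf 1_{E_2}$. Then $\|\phi\|_t^2=\mathbb E[\phi(X_t)\cdot(V-\bar v(X_t))]$, while the same expectation vanishes in the null model. In both models, the event $\alpha_2<3+2w$ contributes negligibly. On its complement, the two laws of $(\alpha,X_{t-w},Z)$ are negligibly close by Lemma A.2(b). So $\|\phi\|_t^2$ is negligible.
- Elsewhere, $\alpha\in\mathcal H$ and $V=0$, except with negligible probability. Jensen's inequality applies again.

Thus $\|s_t-v_t\|_t^2$ is negligible.

It remains to compute $v^z$, $\bar v$ and $\bar g$. Each is a ratio of two integrals over $(\tau,\theta)$. The integrands are built from $b_1,b_2$, from products of the densities $\nu^0_{\alpha_i}$, $\nu^1_{\alpha_i}$ or $\frac12(\nu^0_{\alpha_i}+\nu^1_{\alpha_i})$, and from gradients of these products.

On a ball of polynomial radius, the logarithms of the products and their spatial gradients are $\mathrm{poly}(k)$-Lipschitz in $(\alpha,x)$. The coefficients $b_i$ are $\mathrm{poly}(k)$-Lipschitz on finitely many rectangles. Riemann sums with polynomially many terms therefore compute the ratios to any inverse-polynomial accuracy.

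We set the field to zero outside a sufficiently large such ball. The regions $E_i$ can be tested on the rounded input, because the estimates on $\hat\alpha$ leave a margin of $w/2$. Together with (2) and (16), this proves (i).

*Step 5: The hidden part of the score is large.* Let $\zeta(x)$ equal $0$ when $\hat\alpha_1(x)\le3+4w$ and $1$ when $\hat\alpha_1(x)\ge3+5w$. In between, let it be linear in $\hat\alpha_1$. We claim that

$$
\mathcal J:=\int_1^3\!\!\int\zeta\,|g_t-\bar g_t|^2\,p_t\,dx\,dt\ge k/3. \tag{17}
$$

Run both models backward from time $3$. Stop at the first time $\varsigma$ at which $\hat\alpha_1\le3+5w$, or at time $1$ if there is none. The reversed drifts are $g$ and $\bar g$, which are locally Lipschitz with linear growth. By Girsanov's theorem, the relative entropy of the stopped path laws is at most $D(3)+\mathcal J/2$.

Consider the event

$$
\mathcal A=\{\hat\alpha_2(X_\varsigma)\le3-2w,\ \ \hat y(X_\varsigma)\in\mathrm{range}(G)\}.
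$$

The time $\varsigma$ depends only on the first block. Given $(\sigma,\theta,z,y)$, it is therefore independent of the second block. In the null model, $\mathcal A$ requires an inaccurate $\hat\alpha_2$, a decoding error, or $y\in\mathrm{range}(G)$. Its probability is at most $Ck2^{-k}$.

In the true model, $\hat\alpha_1(X_t)-\alpha_1$ is a forward martingale with variance $O(1/d)$ on $[1,3]$. By Doob's inequality it stays in $[-w,w]$ with probability $1-o(1)$, and then $\alpha_1\le3+6w$ at time $\varsigma$. With probability $1/4$ we have $\theta\ge10w$, which gives $\alpha_2\le3-4w$. So $\mathcal A$ has probability at least $1/4-o(1)$.

Data processing on $\mathcal A$ yields $D(3)+\mathcal J/2\ge(\frac14-o(1))\,k\log2$. Since $\frac12\log2>\frac13$, this proves (17).

*Step 6: Efficient fields do not correlate with the hidden part.* Let $s$ be any efficient field, and put $\phi_t=\zeta\,(s_t-\bar g_t)$. By (4),

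$$
\int_1^3\!\!\int\phi_t\cdot(g_t-\bar g_t)\,p_t\,dx\,dt=\int_1^3\mathbb E\Big[\phi_t(X_t)\cdot\Big(-\frac Z{\sqrt w}-\bar g_t(X_t)\Big)\Big]dt. \tag{18}
$$

The right side vanishes in the null model.

We make two modifications in both models. First, restrict to $\alpha_1\ge3+2w$. Second, replace the first block of $X_{t-w}$ by an encoding of $0^k$. Both changes are negligible, by the support of $\zeta$ and Lemma A.2(b), respectively.

The two modified expectations differ only in whether $y$ is $G(z)$ or uniform. Given $y$, a polynomial-size randomized circuit can draw $t$ and all the remaining variables. It can then evaluate the integrand, truncated at a polynomial bound, to any prescribed inverse-polynomial accuracy. The security of $G$ implies that (18) is $o(1)$.

*Step 7: Proof of (iii).* Let $F_t=\zeta\,(g_t-\bar g_t)$, so that $\int_1^3\|F_t\|_t^2\,dt\le\mathcal J$. By Step 6,

$$
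\int_1^3\!\!\int(g_t-s_t)\cdot F_t\,p_t\,dx\,dt=\mathcal J-o(1). \tag{19}
$$

The field $F_t$ is almost a gradient. With $L=\log(p_t/\bar p_t)$, we have $F_t=\nabla(\zeta L)-L\nabla\zeta$. Since $L\le k\log4$ and $p_t(L<-u)\le e^{-u}$, we have $\int L^2p_t\le Ck^2$. Also $|\nabla\zeta|\le C/(w\sqrt d)$.

Both $\zeta L$ and its gradient are square integrable. Cutoff and mollification therefore place $\nabla(\zeta L)$ in the range of $\Pi_t$, and

$$
\|F_t-\Pi_tF_t\|_t\le\|L\nabla\zeta\|_t\le\frac{Ck}{w\sqrt d}.
$$

Split $g-s$ in (19) into its gradient and solenoidal parts. Cauchy–Schwarz gives

$$
\mathcal J-o(1)\le\sqrt{\mathcal J\,\mathcal E_{\rm obs}(s)}+\frac{Ck}{w\sqrt d}\sqrt{\mathcal E_{\rm inv}(s)} .
$$

Suppose $\mathcal E_{\rm obs}(s)<k/4$. By (17), the first term on the right is at most $\frac{\sqrt3}2\mathcal J$, so the second is at least $ck$. Therefore

$$
\mathcal E_{\rm inv}(s)\ge cw^2d=c\,k^{-6}d\ge d^{1-\varepsilon}
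$$

for large $k$, because $d^\varepsilon\ge k^8$. ∎
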